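# The limits of tool-by-tool strengthening for the job Sequencing and tool Switching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catanzaro, Gouveia and Labbé (2015) strengthened their formulation of the *job Sequencing and tool Switching Problem* (SSP) with cut inequalities and with an arc-flow disaggregation, both of which treat one tool at a time. In this article we ask how far this approach can go. We show that the two strengthenings give the same bound, and we derive a tighter relaxation that is solvable in polynomial time. We then prove that, whenever any two jobs fit together in the magazine, adding *all* valid inequalities in the sequencing variables and the variables of one tool yields exactly the trivial bound, namely the number of tools. Finally, for every ε > 0 there are α > 0 and instances with n jobs on which all valid inequalities involving at most n^α tools still leave an integrality gap of n^(1−ε).

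*Keywords:* Job sequencing; Tool switching; Valid inequalities; Projection; Integrality gap

## 1. Introduction

A flexible machine has to process n jobs, each needing a subset of m tools, and its magazine holds at most C tools. The *job Sequencing and tool Switching Problem* (SSP) asks for a job order and a tooling policy that minimize the number of tool insertions. We count the initial loading, so m is a trivial lower bound.

Tang and Denardo (1988) gave a position-based formulation of the SSP, and Laporte, Salazar-González and Semet (2004) gave one based on hamiltonian circuits. Catanzaro, Gouveia and Labbé (2015) tightened the latter by recording which tools travel on each arc. They strengthened their model further with 1-arc inequalities, cut inequalities and an arc-flow disaggregation. In their experiments the arc-flow model gave the best bounds, but all bounds deteriorated as the ratio $T^*_M/C$ decreased, where $T^*_M$ is the largest number of tools needed by a job. They suggested projection as a way forward.

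Subsequently, da Silva, Chaves and Yanasse (2021) proposed a multicommodity flow model whose relaxation equals the trivial bound, and Akhundov and Ostrowski (2024) developed a model that exploits symmetry. The recent exact algorithm of Locatelli, Côté and Coelho (2026) uses combinatorial bounds instead of linear programming.

The three strengthenings of Catanzaro et al. have a common feature: each relates the job sequence to a single tool. We ask for the best bound obtainable in this way, and we prove the following results.

1. If any two jobs fit together in the magazine, in particular if $T^*_M/C\le 1/2$, then the best bound is exactly m, on every instance (Proposition 7). For every larger ratio the bound can be of order nm (Proposition 9).
2. The arc-flow model has the same bound as the cut inequalities (Proposition 2). A more general family, separable in polynomial time, dominates both this bound and m. It can exceed both by a factor of order n (Propositions 3 and 5).
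3. Inequalities involving any fixed number of tools leave a worst-case gap of order n. A small enough power of n tools still leaves a gap of $n^{1-\varepsilon}$ (Proposition 10).

The closest work in spirit concerns sparse cutting planes (Dey, Molinaro, & Wang, 2014, 2016; Huchette, Dey, & Vielma, 2016). As in those articles, we exhibit a fractional point that agrees, on each admissible support, with a mixture of feasible solutions. Here every support contains all the sequencing variables, so all the mixtures must have the same arc frequencies. We achieve this with Walecki's zigzag construction (see Alspach, 2008).

Section 2 recalls the formulations. Section 3 deals with the projection and the new inequalities, and Section 4 establishes the limits of the approach.

## 2. Notation and previous integer linear programming formulations

Let J be the set of n ≥ 3 jobs and T the set of m tools. Job j needs the tools $T_j$, with $|T_j|\le C$. Tool t is needed by the jobs $J_t$, and $a_t=|J_t|\ge1$. Let $J_0=J\cup\{0\}$, where 0 is a dummy job with $T_0=\emptyset$. Some jobs *fit together* if the union of their tool sets has at most C elements. For a vector w indexed by arcs, $w(A,B)$ is its sum over the arcs from A to B.

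### 2.1. Catanzaro et al.'s reduced formulation

The variable $x_{ij}$ equals 1 if j immediately follows i. For distinct $i,j\in J$ and $t\notin T_i\cap T_j$, the variable $y^t_{ij}$ equals 1 if t is carried from i to j. Tools in $T_i\cap T_j$ are always carried and have no variable. Undefined variables count as 0 in sums. The insertion of t at a job $j\in J_t$ is measured by

$$z^t_j=\sum_{i\in J_0\setminus J_t}(x_{ij}-y^t_{ij}).$$

**Formulation 1** (Formulation 4 of Catanzaro et al., 2015).

$$\min\ c(x,y)=\sum_{t\in T}\sum_{j\in J_t}z^t_j \tag{1a}$$

$$x(i,J_0)=x(J_0,i)=1\qquad \forall\, i\in J_0 \tag{1b}$$

$$x(J_0\setminus S,S)\ge1\qquad\forall\,\emptyset\ne S\subseteq J\tag{1c}$$

$$y^t(J,i)\ge y^t(i,J)\qquad\forall\, t\in T,\ i\in J\setminus J_t\tag{1d}$$

$$\sum_{t\notin T_j}y^t_{ij}\le(C-|T_j|)\,x_{ij}\qquad\forall\, i,j\in J,\ i\ne j\tag{1e}$$

$$0\le y^t_{ij}\le x_{ij},\qquad x,y\text{ binary}.\tag{1f}$$

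We have made explicit two conditions inherited from their Formulation 3: the bound $y\le x$ holds on all arcs, and nothing is carried out of job 0. Variables $y^t_{i0}$ play no role and are omitted.

Their *cut inequalities*, which include the 1-arc inequalities, are

$$y^t\big(J\setminus(U\cup\{k\}),U\big)\ge y^t(U,k)\qquad\forall\,t\in T,\ k\in J_t,\ U\subseteq J\setminus J_t.\tag{2}$$

### 2.2. Catanzaro et al.'s arc-flow formulation

In a given sequence, a *0-block* of t is a maximal run of jobs not needing t that lies between two jobs needing t (Crama, Kolen, Oerlemans, & Spieksma, 1994). The block *covers* the arcs of the sequence incident with its jobs. To *keep* it means to set $y^t=1$ on these arcs. The arc-flow formulation distinguishes blocks by the two jobs that enclose them.

**Formulation 2** (Formulation 5 of Catanzaro et al., 2015). For each t and each ordered pair of distinct $i,j\in J_t$, introduce a flow $f^t_{ij}\ge0$ on the arcs within $\{i,j\}\cup(J\setminus J_t)$, excluding (i, j), the arcs entering i and the arcs leaving j. At each job outside $J_t$, its inflow must be at least its outflow. Substitute $y^t=\sum_{i,j}f^t_{ij}$ in Formulation 1.

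Constraint (22e) of that article is printed with the opposite sign. We use the sign under which the flow constraints add up to (1d), as its authors state they do.

## 3. Strengthening the formulation one tool at a time

### 3.1. Projecting the arc-flow formulation

We use a theorem of Lomonosov and of Frank (1989). The form below follows from Theorem 1.1 of Babenko and Karzanov (2012) by scaling capacities and reversing arcs.

**Proposition 1** (Lomonosov, Frank). *Consider a digraph with nonnegative rational capacities and a set Q of terminals, in which incoming and outgoing capacity are equal at every vertex outside Q. For $k\in Q$, let $\mu_k$ be the minimum capacity entering a vertex set X with $X\cap Q=\{k\}$. Then there is a fractional packing of directed paths between distinct terminals with total value $\sum_{k\in Q}\mu_k$.*

**Proposition 2.** *The relaxation of Formulation 2 has the same optimal value as the relaxation of Formulation 1 with inequalities (2). If $a_t\ge2$ for all t, the latter is exactly the projection of the former onto (x, y).*

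**Proof.** Take a point of the first relaxation. Constraints (1d) follow by summation. Adding the constraints of $f^t_{ik}$ over U shows that its flow entering U is at least its flow from U to k. None of this flow comes from k, and only the flows $f^t_{ik}$ enter k. Summing over i gives (2).

Conversely, take a vertex (x, y) of the second relaxation, which is rational, and fix t. If $J_t=\{k\}$, then (2) with $U=J\setminus\{k\}$ gives $y^t(J,k)=0$. Hence $y^t$ can be replaced by 0 at no cost.

Suppose that $a_t\ge2$. Give the arcs the capacities $y^t$. Add a vertex ∗ and, for each $i\in J\setminus J_t$, an arc (i, ∗) of capacity $y^t(J,i)-y^t(i,J)$. Proposition 1 applies with $Q=J_t\cup\{*\}$.

For $k\in J_t$ and $X=U\cup\{k\}$, inequality (2) shows that the capacity entering X is at least
$$y^t(U,k)+y^t(J\setminus X,k)=y^t(J,k).$$
For $X=U\cup\{*\}$, the capacity entering X minus that leaving X equals the capacity entering ∗. Thus $\mu_k$ is the capacity entering k, for every $k\in Q$.

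The packing therefore saturates all arcs entering terminals, and no path has a terminal in its interior. The arcs leaving terminals have the same total capacity, so they are saturated too. The unused capacity is a circulation on $J\setminus J_t$.

Assign each path from i to $j\in J_t$ to $f^t_{ij}$. Assign each path from i to ∗, without its last arc, to $f^t_{ij}$ for an arbitrary $j\in J_t\setminus\{i\}$. Assign the circulation to any one flow. The resulting flows are feasible and add up to $y^t$. □

Catanzaro et al. report arc-flow bounds that are up to 10.7 percent better, on average, than those obtained with the cut inequalities. By Proposition 2, this difference does not come from the relaxations themselves. Their limit of ten cuts at the root node is a plausible cause.

### 3.2. A tighter formulation

A tool needed in a set of jobs must be inserted there or carried in. This gives an analogue of the directed cuts for Steiner trees (see Wong, 1984).

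**Formulation 3.** Add to Formulation 1 the *loading inequalities*

$$\sum_{j\in S\cap J_t}z^t_j+y^t(J\setminus S,S)+x(J_t\setminus S,J_t\cap S)\ge1\qquad\forall\,t\in T,\ S\subseteq J:\ S\cap J_t\ne\emptyset.\tag{3}$$

**Proposition 3.** *Inequalities (3) are valid and separable in polynomial time. The relaxation of Formulation 3 has value at least m and at least that of the relaxation of Formulation 2.*

**Proof.** In a feasible solution, start at a job of $S\cap J_t$ and move backwards as long as t is carried. By (1d), we stop at a job $j\in J_t$, and $z^t_j=1$. Either $j\in S$, or we have crossed an arc carrying t into S. This proves validity.

Consider the network with capacities $z^t_j$ on the arcs (0, j) for $j\in J_t$, capacities x within $J_t$, and capacities $y^t$ elsewhere. The left side of (3) is the capacity entering S. Hence one maximum flow for each pair (t, j) with $j\in J_t$ suffices for separation.

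The choice S = J gives $c\ge m$. If $S\cap J_t=\{k\}$, the identity $z^t_k+x(J_t\setminus\{k\},k)=1-y^t(J,k)$ turns (3) into (2). Proposition 2 completes the proof. □

The improvement can be large. To show this, let
$$W=\sum_{i,j\in J}\ \sum_{t\notin T_i\cup T_j}y^t_{ij}.$$

**Proposition 4.** *Every point of the relaxation of Formulation 1 satisfies*
$$c(x,y)\ge\sum_{i,j\in J}(|T_i\cup T_j|-C)\,x_{ij}+W-C.$$

**Proof.** Put $A_i=\sum_{t\notin T_i}y^t(i,J)$. Omitting the initial loading, we have
$$c\ge\sum_{i,j\in J}|T_j\setminus T_i|\,x_{ij}-\sum_{i\in J}A_i+W.$$
By (1d), (1e) and (1b), $A_i\le C-|T_i|\le(C-|T_i|)\,x(i,J)+Cx_{i0}$. Substituting proves the claim. □

**Proposition 5.** *There is an infinite family of instances on which the relaxation of Formulation 2 has value below m, whereas that of Formulation 3 has value Ω(nm).*

**Proof.** Let N = 19b with b ≥ 2, and let $M=2^N$. The jobs are the 3N pairs $\{u,u+s\}\subset\mathbb Z_N$ with $s\in\{1,2,3\}$. The tools are the M − 1 nonempty subsets of $\mathbb Z_N$, and a job needs the tools that meet it. Set C = 7M/8. A job needs 3M/4 tools, two intersecting jobs need C, and two disjoint jobs need C + M/16.

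*Formulation 2.* Consider the triangles $P_u=\{u,u+1,u+3\}$ and $Q_u=\{u,u+2,u+3\}$. Each contains three jobs, and each job lies in two of them. Join the three jobs of each triangle by a directed cycle with x = 1/2.

In the cyclic list $Q_0,P_0,Q_1,P_1,\dots$, consecutive triangles share a job. After deleting any one triangle, the others remain connected and cover J. Hence every nonempty proper subset S of J splits at least two triangles, and $x(J\setminus S,S)\ge1$.

A tool meeting a triangle is needed by at least two of its jobs. If it is needed by exactly two, send flow 1/2 from one to the other along the cycle, through the third job. These flows satisfy (1e) and leave no insertion to pay.

To include job 0, choose a job $j_0$, redirect its two incoming arcs to 0, and set $x_{0j_0}=1$. Delete the flow paths that used the redirected arcs. Constraints (1b) and (1c) now hold. The cost is 3M/4 at $j_0$ and M/16 at each of its two successors, for a total of C < m.

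*Formulation 3.* Take any point of the relaxation, and let X be the total x-value of the arcs between disjoint jobs. Proposition 4 gives $W+MX/16\le c+C$.

For each of the b multiples v of 19, let $S_v$ be the set of jobs meeting [v − 3, v + 3]. These sets are disjoint. Consider (3) for $S_v$ and each of the $2^{-19}M$ tools t with $t\cap[v-9,v+9]=\{v\}$.

Suppose an arc (i, j) enters $S_v$ and its two jobs intersect. Both jobs lie in [v − 9, v + 9]. Their common element is outside [v − 3, v + 3], so neither contains v. Thus neither needs t, and the arc contributes a term of W. Any other entering arc contributes at most $x_{ij}$. Adding all these inequalities gives
$$2^{-19}Mb\le c+W+2^{-19}MX\le2c+C.$$
Since n = 57b, we obtain c = Ω(nm). □

The optimum never exceeds nm, so no improvement of larger order is possible.

## 4. Analysis of the gap

An inequality is *valid* if it holds for all feasible solutions to Formulation 1. We classify valid inequalities by the y variables they contain. **Their x variables are unrestricted.**

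- In an *r-tool inequality*, the y variables belong to at most r tools.
- In an *entry inequality*, they belong to arcs entering one job.
- In a *star inequality*, they belong to arcs entering or leaving one job.

Constraints (1e) are entry inequalities. All the other linear constraints of Formulation 3 are 1-tool inequalities, and so are all facets of the asymmetric traveling salesman polytope.

We repeatedly use one observation. A point satisfies all valid inequalities on a set of variables if it agrees, on those variables, with the expectation of a random feasible solution. In the solutions below, all y variables not mentioned are 0.

### 4.1. Zigzag sequences

Arrange the jobs on a circle, identifying them with $\mathbb Z_n$. For $s\in\mathbb Z_n$ and σ = ±1, the *zigzag* (s, σ) is the sequence formed by the first n terms of
$$s,\ s+\sigma,\ s-\sigma,\ s+2\sigma,\ s-2\sigma,\ \dots$$
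Whatever the arrangement, consecutive jobs of a random zigzag are uniformly distributed, while jobs two positions apart are neighbors on the circle.

**Proposition 6.** *Choose one of the 2n zigzags uniformly. Each job is first with probability 1/n and last with probability 1/n. For distinct $i,j\in J$ and δ = ±1, the zigzag moves from i to j by a step of sign δ with probability 1/(2n). In that event:*

- *the job before i is j − δ, unless i is first, in which case j − δ = i;*
- *the job after j is i − δ, unless j is last, in which case i − δ = j.*

**Proof.** The first claim follows by rotation. The ℓ-th step equals $(-1)^{\ell+1}\sigma\ell$. Exactly one $\ell\in\{1,\dots,n-1\}$ satisfies $j-i\equiv\delta\ell$, and σ and s are then determined. The preceding and following steps are −δ(ℓ − 1) and −δ(ℓ + 1). This gives the remaining claims, the exceptions being ℓ = 1 and ℓ = n − 1. □

### 4.2. The exact value of the 1-tool inequalities

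**Proposition 7.**

*(i) If any two jobs fit together, the minimum of c subject to all 1-tool and all entry inequalities is m.*

*(ii) If any three jobs fit together, the minimum of c subject to all 1-tool and all star inequalities is m.*

**Proof.** Both minima are at least m by Proposition 3. For $\theta\in\mathbb R^T$, define the point p(θ) by $x_{ij}=1/n$ for all distinct $i,j\in J_0$ and
$$y^t_{ij}=\begin{cases}(1-1/a_t)/n&\text{if exactly one of } i,j \text{ needs } t,\\[2pt] \theta_t/n&\text{if neither does.}\end{cases}$$
Tool t contributes
$$\frac{a_t}{n}+a_t(n-a_t)\frac{1}{a_tn}=1$$
to the objective, so p(θ) has cost m.

*Step 1: p(θ) satisfies the 1-tool inequalities of t whenever $0\le\theta_t\le(a_t-1)/(a_t+1)$.*

By convexity it suffices to treat the two endpoints. Since any two jobs fit together, every job outside $J_t$ has a free slot, so any 0-blocks of t may be kept.

For $\theta_t=0$, place the jobs of $J_t$ on an interval of the circle in uniformly random order. Choose a zigzag independently, and keep exactly the 0-blocks of t of length one. By Proposition 6, each arc has probability 1/n.

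For $i\notin J_t$ and $j\in J_t$, we have $y^t_{ij}=1$ exactly when the arc is used with a sign δ such that $j-\delta\in J_t$. For each δ, the latter condition fails only if j occupies a specified end of the interval, which has probability $1/a_t$. Thus $\mathbb E\,y^t_{ij}=(1-1/a_t)/n$. The case $i\in J_t$, $j\notin J_t$ is the same, with i − δ in place of j − δ. If neither job needs t, then $y^t_{ij}=0$.

For the other endpoint, take a uniformly random sequence and keep all 0-blocks of t. Each arc again has probability 1/n. Condition on (i, j) and regard these two jobs as one item. The items are then in uniformly random order.

If exactly one of i, j needs t, the arc is covered unless this item is at a specified end among the $a_t$ items needing t. So it is covered with probability $1-1/a_t$. If neither needs t, the arc is covered when the item lies between the first and last jobs of $J_t$. This has probability $(a_t-1)/(a_t+1)$.

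*Step 2: p(0) satisfies the entry inequalities of each job j.*

Take a uniformly random sequence and let i precede j. Keep the 0-blocks that cover (i, j) and belong to tools of $T_i\cup T_j$. Up to job i, the extra tools in the magazine belong to $T_j$. From job j on, they belong to $T_i$. The solution is therefore feasible.

By the computation in Step 1, $\mathbb E\,y^t_{ij}=(1-1/a_t)/n$ when exactly one of i, j needs t. The other variables on arcs entering j are 0. Steps 1 and 2 prove (i).

*Step 3: if any three jobs fit together and $\theta_t=(a_t-1)/(n-1)$ for all t, then p(θ) satisfies the star inequalities of each job i.*

Take a uniformly random sequence, and let $h,j\in J_0$ precede and follow i. Keep the 0-blocks that cover (h, i) or (i, j) and belong to tools of $T_h\cup T_i\cup T_j$. The extra tools belong to $T_i\cup T_j$ up to job h, to $T_h\cup T_j$ at job i, and to $T_h\cup T_i$ from job j on. The solution is therefore feasible.

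Condition on an arc (h, i) with $h\in J$. A tool needed by exactly one of h, i is carried with probability $1-1/a_t$, as before. A tool needed by neither is carried exactly when j needs it and some earlier job does too. As j is uniform on $J_0\setminus\{h,i\}$, this has probability
$$\frac{a_t}{n-1}\Big(1-\frac1{a_t}\Big)=\theta_t.$$
Arcs leaving i are symmetric.

If $a_t\le n-2$, then $\theta_t$ lies in the range of Step 1. Otherwise no variable depends on $\theta_t$. This proves (ii). □

All solutions used in the proof carry tools only across whole 0-blocks. Hence Proposition 7 remains true if inequalities need only be valid for such solutions. By projection, it also covers valid reformulations that give each tool t its own auxiliary variables, linked only to x and $y^t$.

When any two jobs fit together, Formulation 3 thus attains the best possible bound of this kind. Formulation 2 can fall far short of it. If all $a_t\ge2$, take $x\equiv1/n$, with $y^t_{ij}=1/n$ when exactly one of i, j needs t and 0 otherwise. This point lies in the relaxation of Formulation 1, and (2) reads $(a_t-1)|U|/n\ge|U|/n$. By Proposition 2, the arc-flow bound is at most $\sum_j|T_j|/n$, the average size of a single job.

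### 4.3. Dependence on the capacity

For an arbitrary instance, let $e_{ij}=\max\{0,|T_i\cup T_j|-C\}$. This is the classical lower bound on the number of switches between consecutive jobs.

**Proposition 8.** *On every instance, the relaxation of Formulation 1 with all 1-tool inequalities has value at most $m+\frac1n\sum_{i\ne j}e_{ij}$, where the sum is over ordered pairs of jobs in J.*

**Proof.** Choose sets $D_{ij}\subseteq T_i\setminus T_j$ with $|D_{ij}|=e_{ij}$. Then $T_i\setminus(T_j\cup D_{ij})$ has at most $C-|T_j|$ elements.

For each t, use the zigzag solution of Step 1, but do not keep a block {j} preceded by i if $t\in D_{ij}$. A kept block then has a free slot, so the solution is feasible. Let $y^t$ be its expectation and let $x\equiv1/n$. This point satisfies all 1-tool inequalities, and it satisfies (1e) by the choice of $D_{ij}$. Each abandoned block costs one insertion, and their expected number, summed over the tools, is at most $\frac1n\sum e_{ij}$. □

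For example, dataset datA4 of Catanzaro et al. has n = 10, $T^*_M=4$ and C = 7. There the bound exceeds m by at most 1/5 for each unordered pair of disjoint four-tool jobs.

We next show that the hypotheses of Proposition 7 are needed. Let q be prime and d ≥ 2. Take as jobs the $n=q^d$ points of $\mathbb F_q^d$, and as tools its affine hyperplanes. An affine subspace of dimension e lies in $\lambda_e=(q^{d-e}-1)/(q-1)$ hyperplanes. Thus
$$m=q\lambda_0<2n,\qquad\lambda_1\le\lambda_0/q,\qquad\lambda_1-\lambda_2=n/q^2.$$

**Proposition 9.**

*(i) For every ρ ∈ (1/2, 1] there are infinitely many instances with $T^*_M/C\le\rho$ on which the relaxation of Formulation 1 has value Ω(nm).*

*(ii) There are infinitely many instances in which any two jobs fit together and the 1-tool and star inequalities give a bound Ω(nm).*

**Proof.** Let each job need the hyperplanes through it, and let d grow.

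(i) Fix q with $\gamma=2-1/q-1/\rho>0$, and set $C=\lceil\lambda_0/\rho\rceil$. Then $|T_i\cup T_j|-C\ge\gamma\lambda_0-1$ for i ≠ j. Proposition 4 gives $c\ge(n-1)(\gamma\lambda_0-1)-C$.

(ii) Take q = 2 and C = 3n/2 − 1. Two distinct jobs need C tools, and three need C + n/4. Define
$$\Delta_i^-=\sum_{h\in J}\sum_{t\in T_h\setminus T_i}(x_{hi}-y^t_{hi}),\qquad \Delta_i^+=\sum_{j\in J}\sum_{t\in T_j\setminus T_i}(x_{ij}-y^t_{ij}).$$
If i is neither first nor last, at least n/4 tools of its two neighbors are absent from the magazine at i. Hence
$$\Delta_i^-+\Delta_i^+\ge\tfrac n4(1-x_{0i}-x_{i0})\tag{4}$$
is a star inequality. Clearly $\sum_i\Delta_i^+\le c$. Constraints (1b) give $x(J_t,J\setminus J_t)\le x(J_0\setminus J_t,J_t)$, and (1d) gives $y^t(J_t,J\setminus J_t)\ge y^t(J\setminus J_t,J_t)$. So $\sum_i\Delta_i^-\le c$ as well. Summing (4) yields $c\ge n(n-2)/8$. □

### 4.4. Inequalities involving many tools

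Let $B_r$ be the minimum of c subject to all r-tool and all entry inequalities. Let OPT be the optimal value of the SSP.

**Proposition 10.** *Let q be prime, d ≥ 2, 1 ≤ r ≤ q/2 and $\kappa=\min\{2^r,r^d\}$. There is an instance with $n=q^d$ jobs and m < 2n tools, in which any two jobs fit together, such that*
$$\frac{\mathrm{OPT}}{B_r}\ge\frac{n}{q^2(q+2\kappa)}.$$

**Proof.** Use the same jobs and tools, but let each job need the hyperplanes *not* containing it. Set $C=m-\lambda_1$, which is the number of tools needed by two distinct jobs. Every tool is needed by $a=n-n/q$ jobs, and every job needs n − 1 tools.

*The optimum.* No q + 1 distinct points are collinear, so any q + 1 jobs need at least $m-\lambda_2=C+n/q^2$ tools. Hence any q consecutive transitions require at least $n/q^2$ insertions. A sequence contains n/q − 1 disjoint groups of q consecutive transitions. Adding the initial loading gives $\mathrm{OPT}\ge n^2/q^3$.

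*The fractional point.* Let η = 2κ/n. Since $1\le\kappa\le r^d\le n/4$, we have $1/a\le\eta\le1/2$. Take $x\equiv1/n$ and
$$y^t_{ij}=\begin{cases}1/n&\text{if }t\in T_i\setminus T_j,\\ (1-\eta)/n&\text{if }t\in T_j\setminus T_i,\\ 0&\text{otherwise.}\end{cases}$$
Its cost is
$$\frac{ma}{n}\big(1+\eta(n-a)\big)=(n-1)(1+2\kappa/q).$$
The stated ratio follows once we show that this point satisfies the inequalities.

In a feasible solution, a variable $y^t_{ij}$ with $t\in T_j$ may always be lowered to 0. For these variables it therefore suffices to obtain an expectation of *at least* (1 − η)/n.

*Entry inequalities.* Use the solution of Step 2 in the proof of Proposition 7. On the arc (i, j) entering j, also carry all of $T_i\setminus T_j$. This is feasible, and it has the required expectations because η ≥ 1/a.

*Inequalities on a set R of r tools.* Call a job *generic* if it lies on no hyperplane of R, so that it needs all of R. The number g of generic jobs satisfies $g\ge n-rn/q\ge n/2$.

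Partition the other jobs into classes according to the set of hyperplanes of R through them. This set is determined by its intersection, which is already the intersection of at most d of its members. Hence there are at most $\min\{2^r,r^d\}=\kappa\le g$ classes.

Place the classes on disjoint intervals of the circle, leaving at least one free position between successive classes. Fill the free positions with the generic jobs in uniformly random order.

Fix $t\in R$, $j\in J_t$ and δ = ±1. If j is not generic, its neighbor j − δ is generic or in the same class, and so needs t. If j is generic, then j − δ is nongeneric with probability at most κ/g ≤ η. In both cases, $\Pr(j-\delta\in J_t)\ge1-\eta$.

Choose a zigzag independently. For $t\in R$, carry t on each arc (i, j) of the sequence with $t\in T_i\setminus T_j$. Carry it also on the next arc if the job after j needs t. The extra tools at each job belong to its predecessor, so the solution is feasible. By Proposition 6, $\mathbb E\,y^t_{ij}$ equals 1/n for $t\in T_i\setminus T_j$, is at least (1 − η)/n for $t\in T_j\setminus T_i$, and is 0 otherwise. □

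Two choices of the parameters give the gaps announced in the introduction.

- For fixed r, fix a prime q ≥ 2r and let d grow. The gap is Ω(n). This order is tight, since $\mathrm{OPT}\le nm\le nB_r$ on every instance.
- Given ε > 0, fix d ≥ 2 with d > 3/ε, let q grow, and take $r=\lfloor q^{1/d}\rfloor=\lfloor n^{1/d^2}\rfloor$. Then κ ≤ q, and the gap is at least $n^{1-3/d}/3$. This exceeds $n^{1-\varepsilon}$ for large q.

## 5. Conclusion

In this article we have studied what tool-by-tool strengthening can achieve for the formulation of Catanzaro et al. Their arc-flow bound is obtainable without flow variables, and the loading inequalities improve on it. Once any two jobs fit together, however, no valid 1-tool inequalities can raise the bound above m. The deterioration observed for small ratios $T^*_M/C$ is therefore inherent in the approach.

The limits proved here concern valid inequalities for Formulation 1. They do not cover symmetry-breaking constraints or branching, and Proposition 10 does not cover star inequalities. Proposition 5 is asymptotic, and we have not tested Formulation 3 computationally. Star inequalities such as (4) are natural candidates for such tests on instances where pairs of jobs fit together but triples do not.
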